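# Optimal covariance steering of a linear stochastic system with control-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Georgiou and Pavon steered a linear system between Gaussian distributions, with quadratic state and input cost, by solving two Riccati equations coupled through their boundary values. Their noise is additive and enters through the control channel. We study the steering of second moments when additive, state-dependent and control-dependent noise are all present and the weights may be indefinite. We assume that the initial covariance is positive definite, that certain coefficients are Lipschitz in time, and that the Riccati equation has at least one solution on the horizon. We identify a pointwise algebraic condition under which the coupled equations are solvable exactly for the targets in the relative interior of the reachable set, with a unique optimal control. The condition is sharp: when it fails, there are a state cost, possibly indefinite, and a relative interior target for which no optimal control exists. If the additive noise excites every actuated direction, the optimal cost for a relative interior target is still approached by a linear feedback together with at most $n(n+1)/2$ random pulses, where $n$ is the state dimension.

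## I. Introduction

Schrödinger's bridge problem can be read as a control problem: move a population of diffusing particles from one distribution to another with the least expected effort. For linear dynamics and Gaussian marginals, Chen, Georgiou and Pavon developed this view in [1]–[3]. The main theorem of [3] allows a quadratic state cost. It states that two Riccati equations with coupled boundary conditions have a unique solution, and gives that solution in closed form. It requires controllability on every subinterval, and additive noise entering through the same matrix as the control.

Liu and Tsiotras proved existence and uniqueness for different noise and control channels, first without a state cost [4], and then with a nonnegative state cost and a multiplicative noise that is a scalar multiple of the state [5]. They studied reachability under additive noise in [6]. More recent work treats a free final time [7] and a risk-sensitive cost [8]. In discrete time, multiplicative noise has been handled by semidefinite programming [9], [10]. The continuous-time existence theorems just mentioned do not cover noise whose intensity depends on the control. Such noise is part of the classical stochastic regulator [11], [12], and it is a standard model for actuators whose errors grow with the command [13].

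Control-dependent noise changes the problem, because the controller can now raise the covariance by deliberately exciting the noise. The effective input weight in the Riccati equation becomes $R+\sum_jD_j'\Pi D_j$. The terminal value of $\Pi$ is a Lagrange multiplier of no definite sign, so this weight can become singular while $\Pi$ stays bounded. Bounds on $\Pi$ therefore no longer yield a solution, and the existence theorem is in fact false in general.

We determine when it is true. Under the assumptions of Section II, the only obstruction is an algebraic degeneracy of the coefficients at a single time. Without it, the coupled equations are solvable exactly on the relative interior of the reachable set (Theorem 1). With it, and with Lipschitz coefficients, some state cost and some relative interior target admit no optimal control (Theorem 9). When the additive noise excites all actuated directions, finitely many jumps in the covariance equation restore solvability on the relative interior (Theorem 10). These three theorems require no controllability and no sign condition on the weights. As in [5], we prescribe the terminal second moment, since multiplicative noise does not preserve Gaussian laws. We do not claim a closed form outside the noise model of [3].

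Section II contains the formulation, the main theorem and its proof. Section III treats the degenerate case, and Section IV gives examples.

## II. Main results

Consider the problem

$$\inf_{u\in\mathcal U}J(u),\qquad J(u)=\mathbb E\int_0^1\big(x'Qx+2u'Sx+u'Ru\big)\,dt,\tag{1a}$$

$$dx=(Ax+Bu)\,dt+B_1\,dw_0+\sum_{j=1}^p(C_jx+D_ju)\,dw_j,\tag{1b}$$

$$\mathbb E\,x(0)x(0)'=\Sigma_0>0,\qquad \mathbb E\,x(1)x(1)'=\Sigma_1.\tag{1c}$$

Here $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The $w_j$ are independent standard Wiener processes, scalar for $j\ge1$, and $x(0)$ has a fixed zero-mean law. The coefficients are deterministic functions of time, with $Q$ and $R$ symmetric. Throughout,

- $A$, $B_1$, $Q$ are bounded and measurable;
- $B$, $C_j$, $S$ are continuous;
- $D_j$, $R$ are Lipschitz.

We write $N=B_1B_1'$. Inequalities between symmetric matrices are in the positive semidefinite sense, and $c$ denotes a positive constant that may change from line to line.

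The class $\mathcal U$ consists of progressively measurable controls with $\mathbb E\int_0^1|u|^2dt<\infty$, on any filtered probability space that carries $x(0)$ and the Wiener processes. Randomization is thus allowed. Put $\Sigma^u(t)=\mathbb E\,x(t)x(t)'$ and

$$\mathcal R=\{\Sigma^u(1):u\in\mathcal U\},\qquad V(\Sigma_1)=\inf\{J(u):\Sigma^u(1)=\Sigma_1\}.$$

Choosing between two controls by an independent coin toss shows that $\mathcal R$ and $V$ are convex. Let $\operatorname{ri}\mathcal R$ be the interior of $\mathcal R$ relative to its affine hull. That hull is a translate of $\mathcal N^\perp$, where

$$\mathcal N=\{\Delta=\Delta':\ X\mapsto\operatorname{tr}(\Delta X)\text{ is constant on }\mathcal R\}.$$

For a linear feedback $u=Kx$ we write $\Sigma^K$. In that case the state has zero mean and $\Sigma^K$ is its covariance.

For symmetric $P$ define

$$\begin{aligned}F_0(P)&=A'P+PA+\textstyle\sum_jC_j'PC_j,&F(P)&=Q+F_0(P),\\ L_0(P)&=B'P+\textstyle\sum_jD_j'PC_j,&L(P)&=S+L_0(P),\\ G_0(P)&=\textstyle\sum_jD_j'PD_j,&G(P)&=R+G_0(P).\end{aligned}\tag{2}$$

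We write $G(t,P)$, and so on, when the time matters. Also let

$$\mathcal L_KX=(A+BK)X+X(A+BK)'+\sum_j(C_j+D_jK)X(C_j+D_jK)'.$$

The coupled equations for (1) are

$$-\dot\Pi=F(\Pi)-L(\Pi)'G(\Pi)^{-1}L(\Pi),\qquad G(\Pi)>0\ \text{ on }[0,1],\tag{3a}$$

$$\dot\Sigma=\mathcal L_K\Sigma+N,\qquad K=-G(\Pi)^{-1}L(\Pi),\tag{3b}$$

$$\Sigma(0)=\Sigma_0,\qquad\Sigma(1)=\Sigma_1.\tag{3c}$$

For $C_j=0$, $D_j=0$, $S=0$, $R=I$ and $B_1=B$, the substitution $\mathrm H=\Sigma^{-1}-\Pi$ turns (3) into the pair of Riccati equations in [3].

Let $\mathcal D$ be the set of terminal values $\Pi(1)$ of solutions of (3a). It is open, by continuous dependence on the data. If it is empty, then (3) has no solution for any boundary data, so the hypothesis $\mathcal D\ne\emptyset$ cannot be weakened. It holds whenever $R>0$ and $Q\ge S'R^{-1}S$, by Lemma 2 below with $P=0$.

Call a pair $(t,P)$, with $t\in[0,1]$ and $P$ symmetric, **degenerate** if

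$$G(t,P)\ge0\qquad\text{and}\qquad\{0\}\ne\ker G(t,P)\subset\ker L(t,P)'.$$

The inclusion says that $GK+L=0$ has a solution $K$. Degeneracy does not involve $A$, $B_1$, $Q$ or the boundary data.

**Theorem 1.** *Suppose that $\mathcal D\neq\emptyset$ and that there is no degenerate pair.*

1. *The system (3) has a solution if and only if $\Sigma_1\in\operatorname{ri}\mathcal R$.*
2. *In that case $K$ and $\Sigma$ are unique, and $u=Kx$ is the unique optimal control for (1). The value $\Pi(1)$ is unique up to adding an element of $\mathcal N$. In particular, $\Pi$ is unique when $\mathcal R$ has nonempty interior.*
3. *The map $f:\Pi(1)\mapsto\Sigma^K(1)$ is a real-analytic diffeomorphism from $\mathcal D\cap\mathcal N^\perp$ onto $\operatorname{ri}\mathcal R$.*

We first collect some identities, and then prove five lemmas. With $U=\mathbb E\,ux'$ and $Y=\mathbb E\,uu'$, Itô's formula gives, for $\Sigma=\Sigma^u$,

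$$\dot\Sigma=A\Sigma+\Sigma A'+BU+U'B'+N+\sum_j\begin{bmatrix}C_j&D_j\end{bmatrix}\begin{bmatrix}\Sigma&U'\\U&Y\end{bmatrix}\begin{bmatrix}C_j'\\D_j'\end{bmatrix}.\tag{4}$$

The last sum is positive semidefinite. By Gronwall's inequality, a bound on the energy $\mathbb E\int|u|^2$ bounds $\Sigma$ uniformly and $U$ in $L^2$.

For an absolutely continuous symmetric $P(\cdot)$, differentiating $\operatorname{tr}(P\Sigma)$ yields

$$J(u)+\operatorname{tr}\big(P(1)\Sigma^u(1)\big)=\ell(P)+\mathbb E\int_0^1q_P(x,u)\,dt,\tag{5}$$

where

$$\ell(P)=\operatorname{tr}(P(0)\Sigma_0)+\int_0^1\operatorname{tr}(NP)\,dt,$$

$$q_P(x,u)=x'(\dot P+F(P))x+2u'L(P)x+u'G(P)u.$$

Call $(\Pi,K)$ a *weak solution* if $\Pi$ is symmetric and absolutely continuous, $K\in L^2$, and almost everywhere

$$G(\Pi)\ge0,\qquad G(\Pi)K+L(\Pi)=0,\qquad-\dot\Pi=F(\Pi)+L(\Pi)'K.\tag{6}$$

Every solution of (3a), with its gain, is a weak solution. For a weak solution, (5) is the usual completion of squares:

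$$J(u)+\operatorname{tr}\big(\Pi(1)\Sigma^u(1)\big)=\ell(\Pi)+\mathbb E\int_0^1(u-Kx)'G(\Pi)(u-Kx)\,dt.\tag{7}$$

For $K\in L^2$, the equation $\dot X=\mathcal L_KX$ has integrable coefficients. Its transition operator $\mathcal T_K(t,s)$ is continuous and invertible, and it preserves the semidefinite order for $t\ge s$. Also $\Sigma^K(t)\ge\Psi_K(t)\Sigma_0\Psi_K(t)'>0$, where $\Psi_K$ is the transition matrix of $A+BK$ from time $0$. The adjoint operator is

$$\mathcal L_K^*\Delta=F_0(\Delta)+K'L_0(\Delta)+L_0(\Delta)'K+K'G_0(\Delta)K,$$

and the equation $-\dot\Delta=\mathcal L_K^*\Delta$ preserves order backward in time.

The first lemma is the known subsolution criterion; see [14]. We include its short proof.

**Lemma 2.** *A solution of (3a) satisfies $\Pi\le P^+$, where $-\dot P^+=F(P^+)$ and $P^+(1)=\Pi(1)$. If $P(\cdot)$ is Lipschitz, $G(P)>0$ on $[0,1]$, and $q_P\ge0$ for almost every $t$, then $P(1)\in\mathcal D$.*

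*Proof.* On any interval ending at $1$ on which $\Pi$ exists,

$$-\tfrac{d}{dt}(P^+-\Pi)=\mathcal L_0^*(P^+-\Pi)+L'G^{-1}L.$$

This gives the upper bound. Now solve (3a) backward from $P(1)$, with gain $K$. Then

$$-\tfrac{d}{dt}(\Pi-P)=\mathcal L_K^*(\Pi-P)+M,\qquad x'Mx=q_P(x,Kx)\ge0.$$

Thus $P\le\Pi\le P^+$ and $G(\Pi)\ge G(P)$ as long as the solution exists. It therefore extends to $[0,1]$. ∎

The next lemma describes how a controller injects covariance. A *pulse* at $(\tau,a)\in[0,1]\times\mathbb R^m$ is an input $v_h=h^{-1/2}a\,\mathbf 1_{I_h}$, where $I_h\subset[0,1]$ is an interval of length $h$ containing $\tau$. Put

$$\Xi_K(\tau,a)=\mathcal T_K(1,\tau)\sum_jD_j(\tau)aa'D_j(\tau)'.$$

**Lemma 3.** *Let $K\in L^2$.*

*(a) Let $y_h$ solve (1b) with $B_1=0$, $y_h(0)=0$ and input $Ky_h+v_h$. Then $\mathbb E|y_h(t)|^2$ is bounded uniformly in $t$ and $h$, and $\mathbb E\,y_h(1)y_h(1)'\to\Xi_K(\tau,a)$ as $h\to0$.*

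*(b) Let $u_h=Kx+\sum_{i=1}^r\zeta_iv_{i,h}$, where $v_{i,h}$ is a pulse at $(t_i,a_i)$ and the $\zeta_i$ are fair random signs, independent of each other, of $x(0)$ and of the noise. Then $\Sigma^{u_h}(1)$ converges to*

$$\Sigma_1=\Sigma^K(1)+\sum_{i=1}^r\Xi_K(t_i,a_i).\tag{8}$$

*(c) Suppose in addition that $(\Pi,K)$ is a weak solution, that $G(t_i,\Pi(t_i))a_i=0$ for all $i$, and that $\Sigma_1\in\operatorname{ri}\mathcal R$. Then*

$$V(\Sigma_1)=\ell(\Pi)-\operatorname{tr}(\Pi(1)\Sigma_1)=\lim_{h\to0}J(u_h).$$

*Proof.* The mean $\bar y$ of $y_h$ solves $\dot{\bar y}=(A+BK)\bar y+Bv_h$, so $\sup|\bar y|\le c\sqrt h$. The second moment $X$ solves

$$\dot X=\mathcal L_KX+\sum_jD_jv_hv_h'D_j'+W+W',$$

$$W=Bv_h\bar y'+\sum_jD_jv_h\bar y'(C_j+D_jK)'.$$

By the Cauchy–Schwarz inequality, $\int|W|\le c\sqrt h$. Variation of constants gives (a).

In (b), linearity shows that the state is the closed-loop state plus $\sum_i\zeta_iy_{i,h}$. The random signs make all cross moments vanish, and (8) follows from (a).

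In (c), identity (7) gives $V(X)\ge\ell(\Pi)-\operatorname{tr}(\Pi(1)X)$ on $\mathcal R$. Since $G(t,\Pi(t))$ is continuous, it also gives the stated limit of $J(u_h)$. The finite convex function $V$ is continuous on $\operatorname{ri}\mathcal R$ [15, Theorem 10.1], and $V(\Sigma^{u_h}(1))\le J(u_h)$. Letting $h\to0$ gives the reverse inequality at $\Sigma_1$. ∎

**Lemma 4.** *Let $\Pi$ solve (3a) with gain $K$, let $-\dot\Delta=\mathcal L_K^*\Delta$, and put $\Gamma=L_0(\Delta)+G_0(\Delta)K$. For every $u=Kx+v$ in $\mathcal U$,*

$$\operatorname{tr}\big(\Delta(1)(\Sigma^u(1)-\Sigma^K(1))\big)=\mathbb E\int_0^1\big(2v'\Gamma x+v'G_0(\Delta)v\big)dt.\tag{9}$$

*(a) If the left side is nonnegative for every $u$, then $\Gamma\equiv0$.*

*(b) If $\Gamma\equiv0$ and $G_0(t,\Delta(t))\ne0$, then $(t,\Pi(t)-s\Delta(t))$ is degenerate for some real $s$. One can take $s>0$ if $G_0(t,\Delta(t))$ has a positive eigenvalue.*

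*Proof.* Formula (9) is (5) with zero cost and $P=\Delta$. For $v=-s\Gamma x$, its right side is $-2s\int\operatorname{tr}(\Gamma\Sigma^K\Gamma')\,dt+O(s^2)$. Since $\Sigma^K>0$ and $\Gamma$ is continuous, this proves (a).

For (b), move $s$ away from $0$, with the sign of a nonzero eigenvalue of $G_0(\Delta)$, until $G(\Pi)-sG_0(\Delta)$ first becomes singular. It is then positive semidefinite, and $G(\Pi-s\Delta)K+L(\Pi-s\Delta)=-s\Gamma=0$. ∎

We now approximate a Lagrange multiplier from within $\mathcal D$. The lower bound on $G$ in the next proof is a version of the link between uniform convexity and Riccati solvability established by Sun, Li and Yong [16].

**Lemma 5.** *Let $\bar\Lambda\in\mathcal D$ and $\Sigma_1\in\operatorname{ri}\mathcal R$. There is a symmetric $\Lambda$ such that $\Lambda_\theta=(1-\theta)\Lambda+\theta\bar\Lambda\in\mathcal D$ for $0<\theta\le1$. The corresponding solutions $\Pi_\theta$ and feedbacks $u_\theta=K_\theta x$ satisfy*

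$$\sup_{\theta,t}|\Pi_\theta(t)|<\infty,\qquad\sup_\theta\mathbb E\int_0^1|u_\theta|^2dt<\infty,$$

$$\lim_{\theta\to0}\ell(\Pi_\theta)=\varphi:=V(\Sigma_1)+\operatorname{tr}(\Lambda\Sigma_1).$$

*Proof.* Let $\bar\Pi,\bar K$ correspond to $\bar\Lambda$, with $G(\bar\Pi)\ge\delta I$ and $\delta>0$. By (7), $V$ is finite on $\mathcal R$. A proper convex function has a subgradient at each relative interior point of its domain [15, Theorem 23.4]. Let $-\Lambda$ be a subgradient of $V$ at $\Sigma_1$. Then $J(u)+\operatorname{tr}(\Lambda\Sigma^u(1))\ge\varphi$ for all $u$. Combining this with (7) for $\bar\Pi$ gives

$$J(u)+\operatorname{tr}(\Lambda_\theta\Sigma^u(1))\ge(1-\theta)\varphi+\theta\ell(\bar\Pi)+\theta\delta\,\mathbb E\int_0^1|u-\bar Kx|^2dt.\tag{10}$$

The set $\Theta=\{\theta\in(0,1]:\Lambda_\theta\in\mathcal D\}$ is relatively open and contains $1$. We prove three estimates for $\theta\in\Theta$, with constants independent of $\theta$.

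First, the left side of (10) has minimum $\ell(\Pi_\theta)$, attained at $u_\theta$. This minimum is at most

$$V(\Sigma_1)+\operatorname{tr}(\Lambda_\theta\Sigma_1)=(1-\theta)\varphi+\theta\big(V(\Sigma_1)+\operatorname{tr}(\bar\Lambda\Sigma_1)\big).$$

Hence $|\ell(\Pi_\theta)-\varphi|\le c\theta$ and $\mathbb E\int|u_\theta-\bar Kx|^2\le c$. Since $\bar K$ is bounded, Gronwall's inequality bounds the energy of $u_\theta$.

Second, Lemma 2 gives $\Pi_\theta\le cI$. Use the control that is zero on $[0,t]$ and equals $K_\theta x$ afterwards. With $\Sigma^0$ the uncontrolled covariance, completion of squares on $[t,1]$ gives

$$\int_0^t\operatorname{tr}(Q\Sigma^0)\,ds+\operatorname{tr}(\Pi_\theta(t)\Sigma^0(t))+\int_t^1\operatorname{tr}(N\Pi_\theta)\,ds\ge\ell(\Pi_\theta)\ge-c.$$

Both integrals are bounded above, and $\Sigma^0$ is uniformly positive definite. Together with $\Pi_\theta\le cI$, this gives $|\Pi_\theta(t)|\le c$.

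Third, insert $u=K_\theta x+sv_h$ in (10), with $v_h$ a pulse at $(\tau,a)$. Use (7) on the left, divide by $s^2$ and let $s\to\infty$. With $y_h$ as in Lemma 3(a) for the gain $K_\theta$, we get

$$\int_{I_h}v_h'G(\Pi_\theta)v_h\,dt\ge\theta\delta\,\mathbb E\int_{I_h}|v_h+(K_\theta-\bar K)y_h|^2dt.$$

Since $\mathbb E\int_{I_h}|y_h|^2=O(h)$, letting $h\to0$ gives $G(\Pi_\theta)\ge\theta\delta I$.

The $\Pi_\theta$ are therefore uniformly Lipschitz when $\theta$ stays away from $0$. By the Arzelà–Ascoli theorem, $\Theta$ is closed in $(0,1]$. Hence $\Theta=(0,1]$. ∎

The bound $G(\Pi_\theta)\ge\theta\delta I$ gives nothing in the limit $\theta\to0$. The main step of the proof is to show that only a degenerate pair can make this limit singular.

**Lemma 6.** *If there is no degenerate pair, the matrix $\Lambda$ of Lemma 5 belongs to $\mathcal D$.*

*Proof.* Write $G_\theta=G(\Pi_\theta)$ and $L_\theta=L(\Pi_\theta)$. By (3a) and the bound on $\Pi_\theta$, there is a constant $c_1$ such that $\Pi_\theta(t)+c_1tI$ is nondecreasing, and

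$$\int_0^1\operatorname{tr}(L_\theta'G_\theta^{-1}L_\theta)\,dt\le c.\tag{11}$$

Helly's selection theorem gives a sequence $\theta\to0$ along which $\Pi_\theta(t)\to\Pi(t)$ for every $t$. We use this sequence from now on. The function $\Pi(t)+c_1tI$ is nondecreasing, $\Pi(1)=\Lambda$, and $G(t,\Pi(t))\ge0$. We do not yet know that $\Pi$ is continuous.

*Step 1: positive times.* Let $t_0\in(0,1]$, let $P=\Pi(t_0-)$, and let $a\in\ker G(t_0,P)$. For $t<t_0$ we have $\Pi(t)\le P+c_1(t_0-t)I$. The map $G$ is increasing in $P$ and Lipschitz in $t$, so

$$a'G(t,\Pi(t))a\le c\,(t_0-t).$$

The Cauchy–Schwarz inequality gives $|L_\theta'a|^2\le(a'G_\theta a)\operatorname{tr}(L_\theta'G_\theta^{-1}L_\theta)$. Passing to the limit at each $t<t_0$,

$$\frac{|L(t,\Pi(t))'a|^2}{t_0-t}\le c\liminf_{\theta\to0}\operatorname{tr}(L_\theta'G_\theta^{-1}L_\theta)(t).$$

By (11) and Fatou's lemma, the left side is integrable on $(0,t_0)$. Its numerator tends to $|L(t_0,P)'a|^2$ as $t\uparrow t_0$, so $L(t_0,P)'a=0$. We have shown that $\ker G(t_0,P)\subset\ker L(t_0,P)'$. Since $G(t_0,P)\ge0$ and the pair is not degenerate,

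$$G(t_0,\Pi(t_0-))>0.$$

*Step 2: the initial time.* By (4) and the energy bound, $\Sigma^{K_\theta}(t)\ge\Sigma_0-c\sqrt t\,I$. Hence $\Sigma^{K_\theta}\ge\Sigma_0/2$ on an interval $[0,\tau]$ independent of $\theta$. Since $\mathbb E|u_\theta|^2=\operatorname{tr}(K_\theta\Sigma^{K_\theta}K_\theta')$, the gains are bounded in $L^2(0,\tau)$. So are the derivatives $\dot\Pi_\theta=-F(\Pi_\theta)-L_\theta'K_\theta$. It follows that $|\Pi(t)-\Pi(0)|\le c\sqrt t$ on $[0,\tau]$.

Let $a\in\ker G(0,\Pi(0))$. Then $|G(t,\Pi(t))a|^2\le ct$. From $L_\theta'a=-K_\theta'G_\theta a$ we obtain

$$\frac{|L(t,\Pi(t))'a|^2}{t}\le c\liminf_{\theta\to0}|K_\theta(t)|^2,\qquad0<t\le\tau.$$

Fatou's lemma again makes the left side integrable, which forces $L(0,\Pi(0))'a=0$. As before, $G(0,\Pi(0))>0$.

*Step 3: uniformity.* Suppose that $\lambda_{\min}(G_{\theta_k}(t_k))\to0$ along a subsequence $\theta_k\to0$, with $t_k\to t_0$. If $t_0>0$, Step 1 lets us choose $s<t_0$ with

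$$G\big(t_0,\Pi(s)-c_1(t_0-s)I\big)>0.$$

If $t_0=0$, Step 2 gives the same inequality with $s=0$. In either case, for large $k$,

$$G_{\theta_k}(t_k)\ge G\big(t_k,\Pi_{\theta_k}(s)-c_1(t_k-s)I\big).$$

The right side has a positive definite limit, a contradiction.

Thus $G_\theta^{-1}$ is uniformly bounded along the sequence. Dominated convergence in the integral form of (3a) shows that $\Pi$ solves (3a). ∎

*Proof of Theorem 1.* Let $\Sigma_1\in\operatorname{ri}\mathcal R$, and let $\Pi,K$ correspond to the matrix $\Lambda\in\mathcal D$ given by Lemmas 5 and 6. Then $\ell(\Pi)=\varphi$. Take controls $u_k$ that reach $\Sigma_1$ with $J(u_k)\to V(\Sigma_1)$. By (7), $\mathbb E\int|u_k-Kx_k|^2\to0$. Gronwall's inequality shows that the difference between $x_k(1)$ and the closed-loop terminal state, on the same probability space, tends to zero in mean square. Hence $\Sigma^K(1)=\Sigma_1$, and (3) has a solution.

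For any solution of (3), identity (7) shows that a feasible control is optimal exactly when $u=Kx$ almost everywhere. If $\tilde\Pi$ gives a second solution with the same target, it follows that $(K-\tilde K)x=0$ along the optimal process. Since $\Sigma^K>0$, we get $\tilde K=K$.

Next let $\Pi$ be any solution of (3a), and let $\Delta,\Gamma$ be as in Lemma 4. We claim that

$$\Delta(1)\in\mathcal N\iff\Gamma\equiv0,\tag{12}$$

and that $G_0(\Delta)\equiv0$ in this case. The forward implication is Lemma 4(a). If $\Gamma\equiv0$, then Lemma 4(b) and the absence of degenerate pairs give $G_0(\Delta)\equiv0$, and (9) gives $\Delta(1)\in\mathcal N$.

When (12) holds, (6) shows that $\Pi+\Delta$ solves (3a) with the same gain. Thus $\mathcal D$ and $f$ are invariant under translation by $\mathcal N$. Conversely, the difference $\Delta$ of two solutions with the same gain satisfies $\Gamma\equiv0$ and $-\dot\Delta=\mathcal L_K^*\Delta$, so $\Delta(1)\in\mathcal N$. This proves assertion 2 and shows that $f$ is injective on $\mathcal D\cap\mathcal N^\perp$.

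The right sides of (3a) and (3b) are rational in the unknowns, so $f$ is real-analytic. A variation $\Delta(1)$ of $\Pi(1)$ produces a variation $\Delta$ of $\Pi$ with $-\dot\Delta=\mathcal L_K^*\Delta$, and a variation $\delta K=-G^{-1}\Gamma$ of the gain. Linearizing (3b) gives $\frac d{dt}\operatorname{tr}(\Delta\,\delta\Sigma)=2\operatorname{tr}(\Gamma'\,\delta K\,\Sigma)$. Therefore

$$\operatorname{tr}\big(\Delta(1)\,df[\Delta(1)]\big)=-2\int_0^1\operatorname{tr}(\Gamma'G^{-1}\Gamma\,\Sigma)\,dt.$$

By (12), this is negative for every nonzero $\Delta(1)\in\mathcal N^\perp$. Since $f$ takes values in $\mathcal R$, its derivative maps $\mathcal N^\perp$ into itself, and is thus invertible there. By the inverse function theorem, $f(\mathcal D)$ is open in the affine hull of $\mathcal R$. Hence $f(\mathcal D)\subset\operatorname{ri}\mathcal R$, which completes assertion 1. Assertion 3 follows because $f$ is a bijective local analytic diffeomorphism. ∎

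If all $D_j$ vanish and $R>0$, there is no degenerate pair. The next result checks the condition for common models of control-dependent noise.

**Proposition 7.** *Let $S=0$ and $R>0$, and suppose that for each $j$ either $C_j\equiv0$ or $D_j\equiv0$.*

*(a) Partition the inputs into groups, with $R$ block diagonal. Suppose that each $D_j$ equals $\sigma_j(t)BE_j$, where $\sigma_j$ is scalar and $E_j$ is the coordinate projection onto one group. Then there is no degenerate pair.*

*(b) For a single input, there is no degenerate pair if and only if $D_j(t)$ is a scalar multiple of $B(t)$ for all $j$ and $t$.*

*Proof.* Here $L(P)'=PB$. In (a), $G(P)$ is block diagonal. If it is singular, its kernel contains a vector $a\ne0$ supported in one group. Degeneracy would give $PBa=0$, hence $PD_ja=0$ for all $j$, and so $Ra=G(P)a=0$. This is impossible.

The same argument gives sufficiency in (b). For necessity, choose $\xi\perp B(t)$ with $\beta=\sum_j(\xi'D_j(t))^2>0$. Then $P=-R(t)\xi\xi'/\beta$ has $G(t,P)=0$ and $L(t,P)=0$. ∎

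Part (a) covers a common gain error with any $R>0$. It also covers independent gain errors in the individual actuators, as in [13], with diagonal $R$.

The theorem of [3] is recovered as follows, together with the exact restriction on the state cost. For $Q\ge0$, compare also [5].

**Corollary 8.** *Let $C_j=0$, $D_j=0$, $S=0$ and $R=I$, and let $(A,B)$ be controllable on $[t,1]$ for every $t<1$. If $\mathcal D\ne\emptyset$, then (3) has a unique solution for all $\Sigma_0,\Sigma_1>0$. If also $B_1=B$, then*

$$\Pi(0)=\frac{\Sigma_0^{-1}}2-\Phi_{12}^{-1}\Phi_{11}-\Sigma_0^{-1/2}\Big(\frac I4+\Sigma_0^{1/2}\Phi_{12}^{-1}\Sigma_1(\Phi_{12}')^{-1}\Sigma_0^{1/2}\Big)^{1/2}\Sigma_0^{-1/2},$$

*where $\Phi_{ij}$ are the blocks of the transition matrix of $\begin{bmatrix}A&-BB'\\-Q&-A'\end{bmatrix}$ from time $0$ to time $1$.*

*Proof.* Let $\xi$ be a random vector, known at time $0$, with any prescribed second moment. Apply no control until time $1-\varepsilon$, and then the input that would steer $x(1-\varepsilon)$ to $\xi$ without noise. This gives $\mathbb E|x(1)-\xi|^2=O(\varepsilon)$. The convex set $\mathcal R$ is therefore dense in the positive semidefinite cone, so $\operatorname{ri}\mathcal R$ is the positive definite cone. Theorem 1 applies with $\mathcal N=\{0\}$.

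For the formula, let $X(t)=\Phi_{11}(t,0)+\Phi_{12}(t,0)\Pi(0)$ be the closed-loop transition matrix. Differentiation gives $\Phi_{22}(t,0)-\Pi(t)\Phi_{12}(t,0)=(X(t)')^{-1}$. Variation of constants then gives

$$\Phi_{12}=-X(1)W,\qquad W=\int_0^1X^{-1}BB'(X')^{-1}dt.$$

Feedback preserves controllability, so $W>0$ and $T:=W^{-1}=-\Phi_{12}^{-1}\Phi_{11}-\Pi(0)>0$. The identity $\Sigma_1=X(1)(\Sigma_0+W)X(1)'$ becomes $T\Sigma_0T+T=\Phi_{12}^{-1}\Sigma_1(\Phi_{12}')^{-1}$. Completing the square in $\Sigma_0^{1/2}T\Sigma_0^{1/2}$, as in [5], gives the formula. ∎

Some restriction on $Q$ is needed even in this case. For $n=1$, $A=0$, $B=1$ and $Q=-\pi^2$, every solution of the Riccati equation has the form $\pi\tan(\pi t+\alpha)$ and has a pole in $[0,1]$.

## III. Degenerate pairs and steering with pulses

We first show that the algebraic condition of Theorem 1 is sharp. Recall that neither $\mathcal R$ nor the set of degenerate pairs depends on $Q$.

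**Theorem 9.** *Suppose that $B$, $C_j$, $S$ are also Lipschitz, that $\mathcal D\ne\emptyset$, and that a degenerate pair exists. Fix $\Sigma_0>0$. One can change $Q$ on a set of arbitrarily small measure, keeping it bounded and symmetric and keeping $\mathcal D\ne\emptyset$, so that (1) has no optimal control for some $\Sigma_1\in\operatorname{ri}\mathcal R$. For this target, (3) has no solution.*

*Proof.* Fix a solution $\Pi$ of (3a), with gain $K$ and $G(\Pi)\ge\delta I$, $\delta>0$.

*Step 1: reaching the relative interior.* We construct degenerate pairs $(t_i,P_i)$ at distinct times, and vectors $a_i\in\ker G(t_i,P_i)$, for $1\le i\le r$ with $r\ge1$. The matrices $\Xi_i=\Xi_K(t_i,a_i)$ will be linearly independent, and

$$T_r=\Sigma^K(1)+\Xi_1+\dots+\Xi_r\in\operatorname{ri}\mathcal R.$$

Start with any degenerate pair $(t_1,P_1)$ and a kernel vector $a_1\ne0$. Some $D_j(t_1)a_1$ is nonzero, since otherwise $G(t_1,\Pi(t_1))a_1=G(t_1,P_1)a_1=0$. Hence $\Xi_1\ne0$.

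Suppose that $r$ pairs have been chosen and $T_r\notin\operatorname{ri}\mathcal R$. By Lemma 3(b), $\Sigma^K(1)+\sum_is_i\Xi_i\in\overline{\mathcal R}$ for all $s_i\ge0$. In particular $T_r$ is a relative boundary point. By the supporting hyperplane theorem, there is a symmetric $\Delta_1\notin\mathcal N$ with

$$\operatorname{tr}(\Delta_1X)\ge\operatorname{tr}(\Delta_1T_r)\qquad\text{for all }X\in\overline{\mathcal R}.$$

Varying each $s_i$ near $1$ gives $\operatorname{tr}(\Delta_1\Xi_i)=0$. Thus Lemma 4(a) applies with $\Delta(1)=\Delta_1$, and $\Gamma\equiv0$.

Since $\Delta_1\notin\mathcal N$, the left side of (9) is positive for some control. So $G_0(t,\Delta(t))$ has a positive eigenvalue on a nonempty open set of times. Choose a new time $t_{r+1}$ in this set. Lemma 4(b) gives a degenerate pair with $P_{r+1}=\Pi(t_{r+1})-s\Delta(t_{r+1})$ and $s>0$. For a kernel vector $a_{r+1}\ne0$, evaluating at $t_{r+1}$,

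$$\operatorname{tr}(\Delta_1\Xi_{r+1})=a_{r+1}'G_0(\Delta)a_{r+1}=s^{-1}a_{r+1}'G(\Pi)a_{r+1}>0.$$

So $\Xi_{r+1}$ is independent of the earlier matrices. The construction stops after at most $n(n+1)/2$ steps.

*Step 2: changing the cost.* Take $\varepsilon$ so small that the intervals $\{t\in[0,1]:|t-t_i|\le\varepsilon\}$ are disjoint. On the $i$th interval put

$$\eta=|t-t_i|/\varepsilon,\qquad\Pi_\varepsilon=\eta\Pi+(1-\eta)P_i,$$

and put $\Pi_\varepsilon=\Pi$ elsewhere. Choose $K_i$ with $G(t_i,P_i)K_i+L(t_i,P_i)=0$. The maps $G$ and $L$ are affine in $P$ and Lipschitz in $t$. Hence, on the $i$th interval,

$$G(\Pi_\varepsilon)\ge\eta(\delta-c\varepsilon)I,\qquad|G(\Pi_\varepsilon)K_i+L(\Pi_\varepsilon)|\le c\eta,$$

with $c$ independent of $\varepsilon$. For small $\varepsilon$, the gain $K_\varepsilon=-G(\Pi_\varepsilon)^{-1}L(\Pi_\varepsilon)$ is therefore defined except at the $t_i$, and is bounded uniformly in $\varepsilon$. It equals $K$ outside the intervals. Define

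$$Q_\varepsilon=-\dot\Pi_\varepsilon-F_0(\Pi_\varepsilon)+K_\varepsilon'G(\Pi_\varepsilon)K_\varepsilon.$$

For each small $\varepsilon$ this is bounded and symmetric, and it equals $Q$ almost everywhere outside the intervals. With this state cost, $(\Pi_\varepsilon,K_\varepsilon)$ is a weak solution.

Consider the target

$$\Sigma_1=\Sigma^{K_\varepsilon}(1)+\sum_i\Xi_{K_\varepsilon}(t_i,a_i)\in\overline{\mathcal R}.$$

As $\varepsilon\to0$, the coefficients of $\mathcal L_{K_\varepsilon}$ converge in $L^1$ to those of $\mathcal L_K$. Thus $\Sigma_1\to T_r$ and $\Sigma^{K_\varepsilon}(1)\to\Sigma^K(1)\ne T_r$. Fix $\varepsilon$ so small that $\Sigma_1\in\operatorname{ri}\mathcal R$ and $\Sigma_1\ne\Sigma^{K_\varepsilon}(1)$.

By Lemma 3(c), an optimal control for the new cost would make the integral in (7) vanish. Since $G(\Pi_\varepsilon)>0$ except at finitely many times, it would satisfy $u=K_\varepsilon x$ almost everywhere. It would then miss the target. So no optimal control exists, and by (7) the system (3) has no solution.

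*Step 3: the new cost has $\mathcal D\ne\emptyset$.* For some $c\ge1$,

$$\delta I\le G(\Pi)=G(\Pi_\varepsilon)+G_0(\Pi-\Pi_\varepsilon)\le c\,\big(G(\Pi_\varepsilon)+G_0(I)\big).$$

Put $\delta_1=\delta/c$, $\rho=e^{\lambda(t-1)}$ with $\lambda>0$, and $P=\Pi_\varepsilon+\rho I$. Since $0<\rho\le1$, we have $G(P)\ge\rho\delta_1I$. For the new cost, boundedness of $K_\varepsilon$ gives

$$q_P(x,K_\varepsilon x+v)\ge\rho\big(\delta_1|v|^2-c|v||x|+(\lambda-c)|x|^2\big),$$

with $c$ independent of $\lambda$. This is nonnegative for large $\lambda$, and Lemma 2 applies. ∎

For Lipschitz coefficients with $\mathcal D\ne\emptyset$, Theorems 1 and 9 give an equivalence. There is no degenerate pair if and only if an optimal control exists for every target in $\operatorname{ri}\mathcal R$ and every bounded state cost for which $\mathcal D\ne\emptyset$.

The next theorem describes what replaces (3) when degenerate pairs are allowed. Its hypothesis on the additive noise holds when $B_1=B$, as in [3]. The proof uses the moment variables $(\Sigma,U,Y)$ of the semidefinite formulation in [2].

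**Theorem 10.** *Suppose that $\mathcal D\ne\emptyset$ and that $BB'\le\kappa N$ almost everywhere for some $\kappa>0$. For every $\Sigma_1\in\operatorname{ri}\mathcal R$ there are a weak solution $(\Pi,K)$ and pairs $(t_i,a_i)$, $1\le i\le r$, with $0\le r\le n(n+1)/2$, such that $G(t_i,\Pi(t_i))a_i=0$ and (8) holds. Consequently*

$$V(\Sigma_1)=\ell(\Pi)-\operatorname{tr}(\Pi(1)\Sigma_1),$$

*and the controls $u_h$ of Lemma 3 satisfy $\Sigma^{u_h}(1)\to\Sigma_1$ and $J(u_h)\to V(\Sigma_1)$.*

*Proof.* As long as $\Sigma=\Sigma^u$ is positive definite, (4) and the inequality $U\Sigma^{-1}U'\le Y$ give

$$\begin{aligned}\frac d{dt}\log\det\Sigma&\ge2\operatorname{tr}A+2\operatorname{tr}(U\Sigma^{-1}B)+\kappa^{-1}\operatorname{tr}(B'\Sigma^{-1}B)\\&\ge2\operatorname{tr}A-\kappa\,\mathbb E|u|^2.\end{aligned}$$

A bound on the energy therefore gives $c^{-1}I\le\Sigma^u\le cI$ on all of $[0,1]$.

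It follows that the gains $K_\theta$ of Lemma 5, and then the derivatives $\dot\Pi_\theta$, are bounded in $L^2(0,1)$. Along a sequence $\theta\to0$, we have $\Pi_\theta\to\Pi$ uniformly and $K_\theta\to K^0$ weakly in $L^2$. The relations (6) pass to the limit. So $(\Pi,K^0)$ is a weak solution with $\Pi(1)=\Lambda$ and $\ell(\Pi)=\varphi$. Write $G=G(\Pi)$ and $L=L(\Pi)$.

Take controls $u_k$ that reach $\Sigma_1$ with $J(u_k)\to V(\Sigma_1)$, and let $(\Sigma_k,U_k,Y_k)$ be their moments. Their energies are bounded, by (10) with $\theta=1$. By (7),

$$\int_0^1\operatorname{tr}\big(GY_k+2LU_k'+(K^0)'GK^0\Sigma_k\big)dt\to0.\tag{13}$$

By (4), the $\Sigma_k$ have uniformly bounded variation. Pass to a subsequence along which $\Sigma_k\to\Sigma$ pointwise, $U_k\to U$ weakly in $L^2$, and $Y_k\,dt$ converges weakly to a matrix measure $\mathsf Y$ on $[0,1]$. Then $\Sigma\ge c^{-1}I$, and the matrix measure

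$$\begin{bmatrix}\Sigma\,dt&U'dt\\U\,dt&\mathsf Y\end{bmatrix}$$

is positive semidefinite. Put $K=U\Sigma^{-1}\in L^2$. Taking the Lebesgue decomposition and a Schur complement shows that

$$\mu=\mathsf Y-K\Sigma K'\,dt\ge0.$$

The integral form of (4) passes to the limit at $t=1$ and at every $t$ that is not an atom of $\mathsf Y$. The limit equation is $d\Sigma=(\mathcal L_K\Sigma+N)\,dt+\sum_jD_j\,d\mu\,D_j'$, started from $\Sigma_0$. By variation of constants,

$$\Sigma_1=\Sigma^K(1)+\int_{[0,1]}\mathcal T_K(1,t)\sum_jD_j(t)\,d\mu(t)\,D_j(t)'.\tag{14}$$

Since $G$ is continuous, the limit of (13) is

$$\int_0^1\operatorname{tr}\big((K-K^0)'G(K-K^0)\Sigma\big)dt+\int_{[0,1]}\operatorname{tr}(G\,d\mu)=0.$$

Both terms are nonnegative, so both vanish. The first gives $G(K-K^0)=0$, and hence $L'(K-K^0)=0$, almost everywhere. Thus $(\Pi,K)$ is a weak solution.

If $\mu=0$, take $r=0$. Otherwise write $d\mu=M\,d\nu$, with $\nu=\operatorname{tr}\mu$, $M\ge0$ and $\operatorname{tr}M=1$. The second term gives $GM=0$ for $\nu$-almost every $t$. At such times $M(t)$ is a convex combination of matrices $aa'$, with $(t,a)$ in the compact set

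$$\mathcal K=\{(t,a):|a|=1,\ G(t)a=0\}.$$

The convex hull of $\Xi_K(\mathcal K)$ is compact, so the integral in (14) is $\nu([0,1])$ times a point of that hull. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $n(n+1)/2$ elements of $\Xi_K(\mathcal K)$. Rescaling the vectors gives (8), and Lemma 3(c) gives the remaining assertions. ∎

## IV. Examples

**A noisy gain.** Consider

$$dx=Ax\,dt+u\,(dt+\sigma\,dw_1)+B_1\,dw_0,$$

with $u\in\mathbb R^n$, constant $\sigma\ne0$, $S=0$, $R>0$ and $Q\ge0$. By Proposition 7(a), there is no degenerate pair. Put $v=u+\sigma^{-2}x$ and $\tilde A=A-\frac1{2\sigma^2}I$. Then (4) becomes

$$\dot\Sigma=\tilde A\Sigma+\Sigma\tilde A'+N+\sigma^2\,\mathbb E\,vv'.$$

Let $\Sigma_{\min}$ be the terminal value for $v=0$, so that every reachable target is at least $\Sigma_{\min}$. With $\tilde\Psi$ the transition matrix of $\tilde A$ and $\xi$ known at time $0$, the choice $v(t)=\sigma^{-1}\tilde\Psi(t,1)\xi$ reaches $\Sigma_{\min}+\mathbb E\,\xi\xi'$. By Theorem 1, the coupled equations are solvable exactly when $\Sigma_1>\Sigma_{\min}$, and the solution is unique.

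**Inertial particles.** Add an actuation error to the example of [3]:

$$dx=v\,dt+\sigma_1u\,dw_1,\qquad dv=u\,dt+\sigma_2u\,dw_1+dw_0.$$

Take $S=0$ and $R=1$. If $\sigma_1=0$, Proposition 7(b) shows that Theorem 1 applies for every $\sigma_2$ and every $Q\ge0$. If $\sigma_1\ne0$, however small, there is a degenerate pair. By Theorem 9, some state cost and some relative interior target then admit no optimal control.

**No optimal control for a pure energy cost.** Nonexistence can also occur with constant coefficients and $Q=0$. Let

$$dx_1=u\,dt+dw_0,\qquad dx_2=-\tfrac12x_2\,dt+u\,dw_1,\qquad J(u)=\mathbb E\int_0^1u^2dt,$$

with $\Sigma_0=I$ and $\Sigma_1=\operatorname{diag}(2,e^{-1}+s)$, $s>0$. The pair $\Pi=\operatorname{diag}(0,-e^{t-1})$, $K=0$ is a weak solution, with $G=1-e^{t-1}$. Formula (8) holds with a single pulse at $(1,\sqrt s)$.

The target is an interior point of $\mathcal R$. Indeed, as in Step 1 of Theorem 9, applied to the zero solution of (3a), a supporting matrix $\Delta_1$ would satisfy $B'\Delta_1=0$ and $(\Delta_1)_{22}=0$. This forces $\Delta_1=0$. Lemma 3(c) now gives $V(\Sigma_1)=s$. But every feasible control satisfies

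$$s=\int_0^1e^{t-1}\,\mathbb E\,u(t)^2\,dt<J(u).$$

The infimum is approached by exciting the noise ever closer to the final time, and it is not attained.

## V. Conclusion

The existence and uniqueness theorem of [3] extends to control-dependent noise and indefinite weights, provided that the Riccati equation has some solution on the horizon and no pair is degenerate. The positive definite cone of targets is replaced by the relative interior of the reachable set. For Lipschitz coefficients, the absence of degenerate pairs is also necessary if the result is to hold for all such state costs. When the additive noise excites the actuated directions, finitely many pulses account for any failure of the coupled equations on the relative interior.

We have not treated a singular initial covariance, or optimal steering to the relative boundary of the reachable set. We also do not describe minimizing sequences when degenerate pairs exist and the hypothesis $BB'\le\kappa N$ fails.
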